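# A Short Proof that Boundary-Invex Problems Are Kuhn-Tucker Invex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bestuzheva and Hijazi showed that, in a boundary-invex problem with two degrees of freedom, all Karush-Kuhn-Tucker (KKT) points are globally optimal. We give a short, self-contained proof of this theorem. It consists of two first-order lemmas and one connectedness argument of mountain pass type, and it does not use the topology of the plane. The objective need not be analytic, and one continuous derivative suffices for all functions. The step from local to global optimality holds in every dimension.

## Notations

| | |
|---|---|
| $\partial S$, $\operatorname{cl} S$ | boundary and closure of a set $S$ |
| $x\cdot y$, $\lVert x\rVert$ | Euclidean inner product and norm |
| $\operatorname{dist}(x,S)$ | distance from $x$ to $S$ |
| $(x,q]$ | the segment $\{x+t(q-x) : 0<t\le 1\}$ |

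## 1 Introduction

Local methods for nonlinear programming look for KKT points, and without convexity such points may be far from optimal. Building on the work of Hanson [5], Martin [9] characterized the problems where this does not happen.

**Definition 1** [9]. A problem is *Kuhn-Tucker invex* (KT-invex) if all of its KKT points are globally optimal.

Bestuzheva and Hijazi [1] introduced boundary-invexity, a condition that is tested on one non-convex constraint at a time. Their main theorem states that it implies KT-invexity in two dimensions. Their proof, the only one known to us, parametrizes the boundary of the feasible set and follows its successive crossings with a line. It takes twelve lemmas and an auxiliary theorem with a nested case analysis.

The ideas used here come from critical point theory. The closest result is due to Pucci and Serrin [10]: if a $C^1$ function satisfies the Palais-Smale condition and all its critical points are local minimizers, then they are global minimizers. Minimax values over connected sets go back to Courant [2]. Katriel [6] proved a purely topological mountain pass theorem, and Lewis and Pang [7] locate mountain passes through the path components of sublevel sets. Thoma, Shen and He [11] combine Katriel's theorem with a separating set to show that invex functions increasing at infinity have connected sublevel sets. For constrained problems, Guddat, Jongen and Rückmann [4] showed that, under compactness and a constraint qualification, the topology of sublevel sets can change only at KKT values.

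We claim no novelty for the mountain pass principle. Our contribution is to observe that the theorem of [1] is a constrained instance of it, and to prove this instance directly. Straight segments take the place of a deformation flow, and non-strict maximizers need no separate treatment. None of the results above is used in the proof.

Section 2 states the assumptions and shows that the KKT points of a boundary-invex problem are locally optimal. Section 3 proves a lemma on segments in superlevel sets. Section 4 derives the main theorem, Section 5 considers higher dimensions, and Section 6 concludes.

## 2 Conditions for local optimality

We study the problem

$$\max\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in\mathbb R^n, \tag{NLP}$$

with feasible set $F$. The following assumptions hold throughout:

- $f$ and all $g_i$ are continuously differentiable;
- $F$ is connected and bounded, and hence also compact;
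- LICQ holds on $\partial F$, that is, the gradients of the active constraints are linearly independent at each point of $\partial F$.

The setting of [1, Section 2.4] is the special case where $n=2$, $f$ is concave and real analytic, and the $g_i$ are twice continuously differentiable. Local and global maximizers are always meant relative to $F$.

**Definition 2.** A point $p\in F$ is a *KKT point* if $\nabla f(p)=\sum_{i=1}^m\mu_i\nabla g_i(p)$ for some $\mu_i\ge0$ with $\mu_ig_i(p)=0$.

Let $I(p)$ be the set of active indices if $p\in\partial F$, and the empty set if $p$ is interior to $F$. In both cases the gradients $\nabla g_i(p)$, $i\in I(p)$, are linearly independent, and every other constraint holds on a whole neighborhood of $p$. If one of these other constraints is active, it has an unconstrained local maximum at $p$, so its gradient vanishes there. Hence $p\in F$ is a KKT point exactly when

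$$\nabla f(p)=\sum_{i\in I(p)}\mu_i\nabla g_i(p)\quad\text{for some }\mu_i\ge 0. \tag{1}$$

### 2.1 Boundary-invexity

Each non-convex constraint gives an auxiliary problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\ge 0. \tag{NLP$_i$}$$

As in [1], the multiplier $\lambda$ of a KKT point $p$ of this problem is signed so that $\nabla f(p)=-\lambda\nabla g_i(p)$.

**Definition 3** [1, Definition 7]. Problem (NLP) is *boundary-invex* if, for each non-convex constraint $g_i$, each KKT point of (NLP$_i$) is infeasible for (NLP), or has a multiplier $\lambda\ge0$, or is a local maximizer of (NLP).

A constraint may be called convex when the function $g_i$ is convex or, more generally, when the set $\{g_i\le0\}$ is convex. The proof below covers both readings.

### 2.2 Local optimality of KKT points

The next statement is Lemma 2 of [1]. We keep its division into cases and replace its second-order conditions by a first-order estimate.

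**Lemma 1.** *Let $n=2$, let $f$ be concave and let (NLP) be boundary-invex. Then each KKT point $p$ is a local maximizer.*

*Proof.* By linear independence, at most two multipliers in (1) are positive.

1. *None is positive.* Then $\nabla f(p)=0$, so $p$ maximizes the concave function $f$.

2. *One is positive.* Then $g_i(p)=0$ and $\nabla f(p)=\mu_i\nabla g_i(p)\ne0$ for some $i$. If the constraint is non-convex, $p$ is a KKT point of (NLP$_i$) that lies in $F$ and whose only multiplier is $-\mu_i<0$. By Definition 3 it is a local maximizer. If the constraint is convex and $x\in F$, then $g_i\le 0=g_i(p)$ on the segment from $p$ to $x$. Therefore
$$f(x)-f(p)\le\nabla f(p)\cdot(x-p)=\mu_i\nabla g_i(p)\cdot(x-p)\le0.$$

3. *Two are positive*, say $\mu_1$ and $\mu_2$. Put $a_i(h)=\nabla g_i(p)\cdot h$. For $p+h\in F$ we have $a_i(h)+o(\lVert h\rVert)=g_i(p+h)\le0$, so $a_i(h)=-|a_i(h)|+o(\lVert h\rVert)$. By (1),
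$$f(p+h)-f(p)=-\big(\mu_1|a_1(h)|+\mu_2|a_2(h)|\big)+o(\lVert h\rVert).$$
The two gradients form a basis of $\mathbb R^2$, so the expression in parentheses is a norm of $h$. The right-hand side is thus negative for small $h\neq0$. ∎

## 3 Segments in a superlevel set

For $c\in\mathbb R$, define

$$F_c=\{x\in F: f(x)\ge c\},\qquad G_c=\{x\in F: f(x)>c\}.$$

We will use Gordan's alternative [3]: given finitely many vectors $v_j$ with no nontrivial non-negative combination equal to zero, there is a vector $d$ with $v_j\cdot d<0$ for all $j$. Indeed, the point $v$ of their convex hull nearest to the origin satisfies $v_j\cdot v\ge\lVert v\rVert^2>0$, so $d=-v$ works. For an empty family any $d$ works. Applying such an alternative to gradients is the classical route to optimality conditions (see [8]).

**Lemma 2.** *Suppose that each KKT point is a local maximizer, and let $p\in\operatorname{cl}G_c$. Then there are a point $q$ and a neighborhood $N$ of $p$ such that*

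$$(x,q]\subset G_c\quad\text{for all }x\in N\cap F_c.$$

*Proof.* Put $g_0=c-f$. Let $J=I(p)$ if $f(p)>c$, and $J=I(p)\cup\{0\}$ if $f(p)=c$.

Suppose that a nontrivial non-negative combination of the vectors $\nabla g_j(p)$, $j\in J$, is zero. By linear independence it must involve $\nabla g_0(p)$. Then $f(p)=c$ and (1) holds, so $p$ is a local maximizer with value $c$. This contradicts $p\in\operatorname{cl}G_c$. Gordan's alternative therefore gives $d$ with $\nabla g_j(p)\cdot d<0$ for all $j\in J$.

Choose a closed ball $D$ centered at $p$, so small that on $D$:

- (a) $\nabla g_j\cdot d<0$ for all $j\in J$;
- (b) the constraints of (NLP) with indices outside $I(p)$ hold, and $f>c$ if $0\notin J$.

Fix $\varepsilon>0$ with $q=p+\varepsilon d\in D$. By (a), the inequalities

$$\nabla g_j(z)\cdot(q-x)<0\qquad(z\in D,\ j\in J)$$

hold for $x=p$. Since $D$ is compact, they hold for all $x$ in some neighborhood $N\subset D$ of $p$.

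Let $x\in N\cap F_c$. The segment from $x$ to $q$ lies in $D$. Along it, each $g_j$ with $j\in J$ starts from a non-positive value and strictly decreases, so it is negative on $(x,q]$. Together with (b), this gives $(x,q]\subset G_c$. ∎

## 4 Kuhn-Tucker invexity

### 4.1 Connection between local and global optimality

**Theorem 1.** *If each KKT point of (NLP) is a local maximizer, then (NLP) is KT-invex.*

*Proof.* Let $x^*$ be a KKT point, and suppose that $f(y)>f(x^*)$ for some $y\in F$. Define

$$c=\sup_K\ \inf_{x\in K}f(x),$$

where $K$ ranges over the connected subsets of $F$ that contain $x^*$ and $y$. The set $F$ is one of them, so $\min_Ff\le c\le f(x^*)<f(y)$. In particular, $x^*\in F_c$ and $y\in G_c$. Let $A$ be the path component of $y$ in $G_c$. We split the closed set $F_c$ into $\operatorname{cl}A$ and $B=F_c\setminus\operatorname{cl}A$.

**The set $B$ is closed.** Let $p\in\operatorname{cl}A$, and take $q$ and $N$ from Lemma 2. The neighborhood $N$ contains a point of $A$, and the segment from that point to $q$ lies in $G_c$. Hence $q\in A$, and so

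$$(x,q]\subset A\quad\text{for all }x\in N\cap F_c. \tag{2}$$

It follows that $N\cap F_c\subset\operatorname{cl}A$. Thus $\operatorname{cl}A$ is relatively open in $F_c$, and $B$ is closed.

**The point $x^*$ lies in $B$.** Otherwise the local maximizer $x^*$ is a limit of feasible points where $f>c$, which forces $x^*\in G_c$. Then (2) with $x=p=x^*$ shows that $x^*\in A$. So some path in $G_c$ joins $x^*$ to $y$. The minimum of $f$ on this path exceeds $c$, contrary to the definition of $c$.

**Separating $x^*$ from $y$.** The sets $\operatorname{cl}A$ and $B$ are closed, disjoint and non-empty. The continuous function

$$\varphi(x)=\operatorname{dist}(x,\operatorname{cl}A)-\operatorname{dist}(x,B)$$

is therefore negative on $\operatorname{cl}A$ and positive on $B$. Hence the compact set $Z=\{x\in F:\varphi(x)=0\}$ is disjoint from $F_c$. Every $K$ in the definition of $c$ meets $Z$, because $K$ is connected and $\varphi(y)<0<\varphi(x^*)$. Consequently

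$$c\le\max_Z f<c,$$

a contradiction. ∎

### 4.2 The main theorem

**Theorem 2** (Bestuzheva and Hijazi [1], with weaker smoothness assumptions). *Let $n=2$, let $f$ and the $g_i$ be continuously differentiable, and let $f$ be concave. Assume that $F$ is connected and bounded and that LICQ holds on $\partial F$. Then boundary-invexity of (NLP) implies KT-invexity.*

*Proof.* Each KKT point is a local maximizer by Lemma 1, so Theorem 1 applies. ∎

## 5 Application to higher dimensions

An extension to $n$ dimensions is proposed in [1] as future work. Our proof uses the dimension only to count the positive multipliers in Lemma 1, which leads to the following criterion.

**Corollary 1.** *Let $f$ be concave and $n$ arbitrary. Then (NLP) is KT-invex if and only if each KKT point with at least $1$ and at most $n-1$ positive multipliers in (1) is a local maximizer.*

*Proof.* Necessity is immediate. For sufficiency, every other KKT point has $0$ or $n$ positive multipliers. It is a local maximizer by case 1 of Lemma 1, or by case 3 written with $n$ terms. Theorem 1 completes the proof. ∎

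Already for $n=3$, it is not enough to test the constraints one at a time.

**Example 1.** Maximize $f=x_3$ subject to

$$g_1=x_3-x_1^2+x_2\le0,\quad g_2=x_3-x_1^2-x_2\le0,\quad g_3=-1-x_3\le0,\quad g_4=x_1^2-1\le0.$$

For each $x_1\in[-1,1]$, the corresponding slice of $F$ is a triangle containing $(x_1,0,0)$, on which $|x_2|\le 2$ and $|x_3|\le1$. So $F$ is connected and bounded.

At most two of $g_1,g_2,g_3$ are active at any point. The last two components of their gradients are $(1,1)$, $(-1,1)$ and $(0,-1)$, which are pairwise independent. When $g_4$ is active, its gradient is $(\pm2,0,0)$. Hence LICQ holds.

The only non-convex constraints are $g_1$ and $g_2$, and $\nabla f=(0,0,1)$ is never a multiple of $\nabla g_1$ or of $\nabla g_2$. The auxiliary problems thus have no KKT points, and Definition 3 is satisfied. However, the origin is a KKT point with $\mu_1=\mu_2=\tfrac12$ and value $0$, while the feasible point $(1,0,1)$ has value $1$.

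## 6 Conclusion

Boundary-invexity, concavity and the restriction to two variables serve only to make the KKT points locally optimal. Their global optimality then follows from compactness, connectedness and the constraint qualification. In higher dimensions the same argument applies once intersections of up to $n-1$ constraints are included in the local test.
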